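# Heat-Kernel Scores on General Manifolds: Worst-Case Hardness Just Beyond the Short-Time Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian diffusion models need the score of the heat kernel, and a recent proposal continues its short-time approximation with a physics-informed neural network (PINN). We determine, up to a logarithmic factor in time, how far any such method can go in the worst case. We consider closed $d$-dimensional manifolds with sectional curvature in $[-1,1]$ and injectivity radius at least $1$. On all of them, Varadhan's approximation has normalized mean squared error $O(td)$ for $t\le 1/d$.

Assuming one-way functions secure against polynomial-size circuits, we construct polynomial-time computable metrics in this class for which the score from one starting point is hard. For large $d$, every polynomial-size network has error at least $1-\varepsilon$ at all times $C_\varepsilon\log d/d\le t\le d$, while the zero field has error at most $1+\varepsilon$. The distance and logarithm map to that point have closed forms. If the metric may depend on a lookup table that the network can query, the bound holds unconditionally up to size $2^{c_\varepsilon d}$. We deduce a lower bound on the combined initial and residual errors of PINNs.

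## 1. Introduction

Diffusion models on a Riemannian manifold corrupt data by Brownian motion and learn to reverse it (De Bortoli et al., 2022). Their basic object is the score of the heat kernel. For short times it is approximated by Varadhan's formula $\log_x(x_0)/2t$. For later times, the available formulas rely on symmetry (Lou et al., 2023).

Ko and Lee (2026) propose a method for general manifolds: start from a short-time expansion and let a PINN solve the log heat equation forward. They prove that uniformly small initial and residual errors give an accurate log-density. They leave open whether a network of reasonable size can represent the solution, and suggest that smoothing may make later times easier. Their aim of handling any explicitly specified manifold depends on this question. *Does a well-behaved, efficiently computable geometry have an efficiently computable heat-kernel score?*

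Under a standard cryptographic assumption, the answer is no, and the failure begins almost as soon as the short-time guarantee ends. With bounded curvature and injectivity radius bounded below, Varadhan's formula is accurate for $t\ll1/d$ (Theorem 4.1). From time $C\log d/d$ until time $d$, there are explicit metrics in the same class on which no polynomial-size network does appreciably better than outputting zero (Theorem 4.2). This is a limit on representation, so it holds for every architecture and training procedure.

Our viewpoint is that *a metric can make Brownian motion run a program and then forget its input*. Volume growth pushes the process away from its starting point at speed of order $d$, so the radius acts as a clock. Over a radial distance $O(\log d)$, the metric

1. amplifies the initial noise into a random seed;
2. shifts most coordinates by a pseudorandom function of that seed;
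3. contracts the seed below the noise level.

Estimating the score then amounts to denoising a pseudorandom vector. The radius remains the exact distance from the starting point throughout. Geodesics to that point therefore stay easy while the heat kernel becomes hard.

## 2. Related Work

**Riemannian diffusion models.** De Bortoli et al. (2022) introduce denoising and implicit score matching on manifolds. Morimoto (2026) obtains training targets from Malliavin calculus without evaluating the kernel. Xu et al. (2026) prove polynomial convergence under bounded geometry, given an $L^2$-accurate score. Our result shows that such a score need not have a small network, even for point-mass data. Riemannian flow matching (Chen and Lipman, 2024) uses logarithm maps in place of heat kernels.

**Neural networks for high-dimensional PDEs.** De Ryck and Mishra (2022) show that PINNs avoid the curse of dimensionality for a class of linear Kolmogorov equations. Their bounds concern solutions with regular initial data, rather than the logarithmic gradient of a fundamental solution.

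**Hardness of score estimation.** The closest lower bounds are Euclidean. Song (2024) and Chewi et al. (2025) prove cryptographic hardness of learning scores from samples. Montanari and Vu (2025) study easily sampled distributions whose denoisers are conjecturally hard. Gupta et al. (2024) prove hardness of posterior sampling from one-way functions. We follow them in storing a seed in the signs of one block of coordinates and a function value in another. That pseudorandom vectors resist denoising is a folklore observation.

In those works the difficulty comes from the data or measurements, and the transition kernel is Gaussian. Here the data is one known point and the difficulty comes from the geometry. The idea of computing with a drifting Brownian particle goes back to Bennett (1982).

## 3. Background

**Definitions and notations.** Let $(\mathcal M,g)$ be closed and connected, of dimension $d\ge2$. Let $X_t$ have generator $\Delta$ and start at $x_0$. Write $p_t$ for its density with respect to Riemannian volume, $s_t=\nabla\log p_t$, and $I(t)=\mathbb E|s_t(X_t)|^2$. The error of a measurable vector field $\hat s$ is

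$$\mathcal E_t(\hat s)=\frac{2t}{d}\,\mathbb E\,|\hat s(X_t)-s_t(X_t)|_g^2 .$$

In Euclidean space, $\mathcal E_t(0)=1$. The error is invariant under $(g,t,\hat s)\mapsto(\lambda^2g,\lambda^2t,\lambda^{-2}\hat s)$. Tensor norms are operator norms of multilinear maps.

**Size of a surrogate.** A vector field $\hat s$ on $\mathbb S^d\subset\mathbb R^{d+1}$ has *size at most $S$* if, for some $j\le S$, a Boolean circuit with at most $S$ wires maps $\lfloor2^jx\rfloor$ to within $2^{-d}$ of $\hat s(x)$ for every $x$. Any network evaluated with polynomially many bit operations, followed by tangent projection, has polynomial size. The circuit may depend arbitrarily on $g$ and $t$.

**Pseudorandom generators.** A map $G:\{\pm1\}^k\to\Gamma$ *fools size $S$* if no circuit with at most $S$ wires distinguishes $G(\sigma)$, for uniform $\sigma$, from a uniform element of $\Gamma$ with advantage above $1/d$. Throughout, one-way functions are understood to be secure against polynomial-size circuits. If they exist, there is a polynomial-time generator from $k$ to $k^2$ bits against which every polynomial-size circuit family has advantage $k^{-\omega(1)}$ (Håstad et al., 1999).

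**Heat-flow estimates.** Bochner's formula, Cauchy–Schwarz and $\mathbb E\,\Delta\log p_t=-I$ give

$$I'\le-\frac2dI^2-2\,\mathbb E\operatorname{Ric}(s_t,s_t).\tag{1}$$

We pair this with an elementary comparison:

$$J'\le-\tfrac2dJ^2\ \text{ wherever }J>0\text{ on }(t',t]\quad\Longrightarrow\quad J(t)\le\frac d{2(t-t')}.\tag{2}$$

Suppose $\operatorname{Ric}\ge-K$ with $K\ge0$, and let $0<h<t$. The gradient estimate of Hamilton (1993) and the Harnack inequality of Li and Yau (1986) give, respectively,

$$h|s_t|^2\le(1+2Kh)\log\frac{\max p_{t-h}}{p_t},\qquad
\log\frac{\max p_{t-h}}{\min p_t}\le d\log\frac t{t-h}+\frac{\operatorname{diam}^2}{2h}+2dKh.\tag{3}$$

## 4. Main Results

### 4.1. Short times

**Theorem 4.1.** *There is an absolute constant $C_0$ such that, if $|\sec|\le1$ and $\operatorname{inj}\ge1$, then for every $x_0$ and $0<t\le1/d$,*

$$\mathcal E_t\big(x\mapsto\log_x(x_0)/2t\big)\le C_0\,td .$$

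This follows from classical comparison estimates. It identifies the range in which access to the logarithm map suffices.

### 4.2. Later times

**Theorem 4.2.** *Fix $\varepsilon\in(0,1)$. There are constants $C,c,C_1,C_2,\dots$ depending only on $\varepsilon$ such that each of the following settings admits metrics $g_d$ on $\mathbb S^d$, with a point $x_0$, satisfying (i)–(iii) for large $d$.*

- *(a) One-way functions exist. The metric is computable to $j$ bits in time $\operatorname{poly}(d,j)$. Here $S=d^A$ for any fixed $A$. The metrics do not depend on $A$, but how large $d$ must be does.*
- *(b) No assumption is made. The metric is computable in the same time given a table with $2^{\Theta(d)}$ entries. Circuits may query the table, and $S=2^{cd}$.*

*(i) We have $|\sec|\le1$, $\operatorname{inj}\ge1$, $|\nabla^i\mathrm{Rm}|\le C_i$ for all $i\ge1$, and $\operatorname{diam}\le C\log d$.*

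*(ii) The distance from $x_0$ is a multiple of the round distance, and the cut locus of $x_0$ is its antipode. Elsewhere, $\log_x(x_0)$ has a closed form in the coefficients of the metric.*

*(iii) Put $t_*=C\log d/d$. For every $t\in[t_*,d]$ and every $\hat s$ of size at most $S$,*

$$\mathcal E_t(\hat s)\ge1-\varepsilon,\qquad\text{whereas}\qquad\mathcal E_t(0)\le1+\varepsilon .$$

### 4.3. Consequences for PINNs

For a surrogate $\hat\phi$ of the log kernel, let $\mathcal R=\partial_t\hat\phi-\Delta\hat\phi-|\nabla\hat\phi|^2$. Let $\hat p_t$ be the probability density proportional to $e^{\hat\phi_t}$.

**Corollary 4.3.** *In either setting of Theorem 4.2, let $0<t_0\le t_*<T\le d$. Suppose that $\hat\phi\in C^{1,2}([t_0,T]\times\mathbb S^d)$ and that $\nabla\hat\phi_t$ has size at most $S$ for each $t\in[t_*,T]$. Then*

$$\mathrm{KL}(p_{t_0}\|\hat p_{t_0})+\int_{t_0}^T\big(\mathbb E_{p_t}|\mathcal R|+\mathbb E_{\hat p_t}|\mathcal R|\big)\,\mathrm dt\ \ge\ (1-\varepsilon)\frac d2\log\frac T{t_*}.$$

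*In particular, if $|\hat\phi_{t_0}-\log p_{t_0}|\le\varepsilon_B$ and $|\mathcal R|\le\varepsilon_R$, then*

$$\varepsilon_B+\varepsilon_R(T-t_0)\ge(1-\varepsilon)\frac d4\log\frac T{t_*}.$$

The last left-hand side is the error bound in Ko and Lee's residual stability theorem. On these manifolds it cannot be made small for $T\ge2t_*$, even with exact initial data.

### 4.4. Consequences for diffusion models

For the data distribution $\delta_{x_0}$, the marginal score is $s_t$. Theorem 4.2 therefore also constrains the denoiser, whichever objective is used to train it. For the same data, the flow-matching field $\log_x(x_0)/(1-t)$ has a closed form. In setting (a), the target of flow matching is thus efficiently computable, while the target of score matching is not.

## 5. The Hard Manifolds

Fix a rational $\eta\in(0,1/100)$. From here on, $C,c,C_j$ may depend on $\eta$, and $d$ is sufficiently large. All $o(1)$ terms are uniform in the time and in the map $G$ below.

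### 5.1. Choosing a coordinate system

Set

$$k=\lfloor\eta^4d\rfloor,\qquad n=\lceil\eta d\rceil,\qquad m=d-k-n,\qquad L=\lceil20\log d\rceil,$$

$$r_0=2L+2,\quad r_1=(1+40/\eta)r_0,\quad r_2=r_1+3,\quad r_3=(1+40/\eta)r_2,\quad r_*=r_3+L,\quad \ell=2r_* .$$

Parametrize $\mathbb S^d$ by $(\cos(\pi r/\ell),\sin(\pi r/\ell)v)$ with $0\le r\le\ell$ and $v\in\mathbb S^{d-1}$. The point $x_0$ is $r=0$. Split

$$v=(\xi,\zeta,y)\in\mathbb R^k\times\mathbb R^m\times\mathbb R^n,\qquad\omega=y/|y|.$$

The block $\xi$ holds the seed, $\zeta$ holds the output, and $\omega$ supplies volume growth. Where $y\ne0$, we use $(\xi,\zeta,\omega)$ as coordinates.

Let $\Gamma=\{0,\dots,2^q-1\}^m$, where $d^4\le2^q<2d^4$. Let $G:\{\pm1\}^k\to\Gamma$ be arbitrary for now.

### 5.2. The metric

Let $\Theta$ be the smooth step that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and equals $(1+e^{1/u-1/(1-u)})^{-1}$ for $0<u<1$. It satisfies $0\le\Theta'\le2$. Define $f$, and $h_a$ for $a\in\{r_0,r_2\}$, by

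$$\frac1{f}=\frac{\Theta(\ell-r-L)}{\sinh r}+\frac{\Theta(r-L)}{\sinh(\ell-r)},$$

$$\log h_a=-(1-\Theta_a)\log\Big(\frac1f+e^{-2a}\Theta(r-a)\Big)-2\Theta_a\log d,\qquad \Theta_a=\Theta\Big(\frac{\eta(r-a)}{40a}\Big).$$

Thus $h_a=f$ for $r\le a$, and $h_a=d^{-2}$ for $r\ge(1+40/\eta)a$. Put $h_\zeta=h_{r_0}$, $h_\xi=h_{r_2}$, and

$$\chi=\Theta(r-r_1),\qquad\psi=\Theta(8|y|^2/\eta-1),\qquad F(\xi)=G(\operatorname{sign}\xi)\prod_{i=1}^k\Theta(2d^8|\xi_i|-1).$$

The map $F$ is smooth, with $|D^jF|\le C_jd^{5+9j}$. It equals $G(\operatorname{sign}\xi)$ when all $|\xi_i|\ge d^{-8}$.

Let $\gamma^\circ$ be the round metric on $\mathbb S^{d-1}$, and let $\gamma^\flat=|\mathrm d\xi|^2+|\mathrm d\zeta|^2+|\mathrm d\omega|^2$. Define

$$\gamma_r=\gamma^\circ+\Theta\Big(\frac rL-1\Big)\Theta\Big(\frac{\ell-r}L-1\Big)\psi\,(\gamma^\flat-\gamma^\circ),$$

$$b=\psi\,\Theta(r_*+2-r)\Big[\Big(\log\frac{h_\xi}f\Big)'\xi\cdot\partial_\xi+\Big(\log\frac{h_\zeta}f\Big)'\zeta\cdot\partial_\zeta+\frac{h_\zeta}f\chi'F(\xi)\cdot\partial_\zeta\Big].$$

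The metric is

$$g=\mathrm dr^2+f^2\,\gamma_r(\mathrm dv-b\,\mathrm dr,\ \mathrm dv-b\,\mathrm dr).\tag{4}$$

It is hyperbolic within distance $L$ of either pole, and hence smooth on $\mathbb S^d$. Evaluating it takes elementary functions and one call to $G$. Its stages are as follows.

| Radius | Effect |
|---|---|
| $[0,L]$ | Hyperbolic expansion freezes a uniform direction. |
| $[L,2L]$ | The $(\xi,\zeta)$ directions are flattened. |
| $[r_0,r_1]$ | The output block is contracted. |
| $[r_1,r_1+1]$ | The output block is shifted by $G(\operatorname{sign}\xi)$. |
| $[r_2,r_3]$ | The seed block is contracted. |
| Near $r_*$ | The radius is trapped. |

### 5.3. Heat equation in coordinates

Put $\tilde\xi=(f/h_\xi)\xi$ and $\tilde\zeta=(f/h_\zeta)\zeta$. On $\mathcal U=\{2L<r<r_*+1,\ |y|^2>\eta/4\}$, the metric becomes

$$g=\mathrm dr^2+f^2|\mathrm d\omega|^2+h_\xi^2|\mathrm d\tilde\xi|^2+h_\zeta^2|\mathrm d\tilde\zeta-\chi'F(\tilde\xi)\,\mathrm dr|^2,$$

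since $\tilde\xi=\xi$ on the support of $\chi'$. With $E=\partial_r+\chi'F\cdot\partial_{\tilde\zeta}$ and $\mu=(\log(f^{n-1}h_\xi^kh_\zeta^m))'$, we get

$$\Delta=E^2+\mu E+f^{-2}\Delta_\omega+h_\xi^{-2}\Delta_{\tilde\xi}+h_\zeta^{-2}\Delta_{\tilde\zeta}.$$

In $\mathcal U$, the direction $\omega$ is therefore a time-changed spherical Brownian motion, and

$$\mathrm dr=\mu\,\mathrm dt+\sqrt2\,\mathrm dB,\qquad \mathrm d\tilde\xi=\frac{\sqrt2}{h_\xi}\mathrm dB^\xi,\qquad \mathrm d\tilde\zeta=F(\tilde\xi)\,\mathrm d\chi(r)+\frac{\sqrt2}{h_\zeta}\mathrm dB^\zeta,\tag{5}$$

with independent driving noises.

Finally, put $\Xi=f\xi$, $Z=f\zeta$ and $Q=(r,\omega,\Xi)$. On

$$\mathcal P=\{|r-r_*|\le\tfrac12,\ |\Xi|\le d^3,\ |Z|\le d^3\}\subset\mathcal U,$$

the metric is the product

$$g=\mathrm dr^2+f^2|\mathrm d\omega|^2+|\mathrm d\Xi|^2+|\mathrm dZ|^2.\tag{6}$$

Appendix B shows that the process reaches $\mathcal P$ in time $O(\log d/d)$. There $Z$ is, up to a small error in law, $d^{-2}G(\sigma)$ plus Gaussian noise, and $Q$ is independent of $\sigma$. Almost all of the score consists of that noise.

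## 6. Conclusion

Assuming one-way functions, bounded geometry, an explicit metric and a closed-form logarithm map do not guarantee an efficient heat-kernel surrogate. In the worst case, learning extends the time range of Varadhan's formula by at most a logarithmic factor. Efficiency guarantees for later times must use further structure.

**Limitations.** The manifolds are constructed for the purpose, the bounds are asymptotic in $d$, and hardness is proved for one starting point. Nothing is claimed about the particular manifolds in Ko and Lee's experiments. We bound score error, and a drift far from the score can still produce correct samples. The integral bound in Corollary 4.3 concerns residuals under $p_t$ and $\hat p_t$, not under an arbitrary collocation law.

**Future work.** We do not know whether the factor $\log d$ is necessary. It would also be useful to know whether a sign condition on the curvature restores tractability.

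## Appendix A. Mathematical Details

### A.1. The radial profiles

On $[L-2,\ell-L+2]$,

$$\log f=r_*-\log(4\cosh(r-r_*))+o(1).$$

This remains true after any fixed number of differentiations, because each cutoff acts only on a negligible summand of $1/f$. On that interval, therefore,

$$f\ge d^{19},\qquad f'/f=\tanh(r_*-r)+o(1),\qquad f''<0\ \text{ if }|r-r_*|\le\tfrac12.\tag{7}$$

On $[L,r_*+3]$, the derivatives of $\log h_a$ of each positive order are bounded, and

$$d^{-2}\le h_a\le f,\qquad(\log h_a)'\ge-\eta/8,\qquad f/h_a\text{ is nondecreasing up to }r_*-1.\tag{8}$$

To verify (8), it suffices to consider $a\le r\le(1+40/\eta)a$. There the function $u=-\log(1/f+e^{-2a}\Theta(r-a))$ increases, lies in $[0,2a]$, and has bounded derivatives. Hence

$$(\log h_a)'\ge-\frac{\eta}{20a}(2a+2\log d)\ge-\eta/8.$$

Moreover, $\log(f/h_a)$ is a convex combination of the nonnegative nondecreasing functions $\log f-u$ and $\log f+2\log d$. The weight on the larger one increases with $r$.

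### A.2. Bounded geometry

**Proposition A.1.** *For every $G$, the metric (4) has $|\nabla^j\mathrm{Rm}|\le C_j$ for all $j\ge0$, $\operatorname{inj}\ge c$, and $\operatorname{diam}\le2\ell$. Moreover, $\operatorname{dist}(x_0,\cdot)=r$, the cut locus of $x_0$ is its antipode, and in the coordinates $(r,v)$,*

$$\log_x(x_0)=-r(\partial_r+b).$$

*Proof.*

**Step 1: Distance.** By (4), $\nabla r=\partial_r+b$ has unit length. Its integral curves run from pole to pole, and any curve from $x_0$ to radius $r$ has length at least $r$. This proves the claims about distance, diameter, cut locus and logarithm.

**Step 2: Uniform charts.** We find, around every point, a chart of radius $c$ in which $c\le g\le C$ and $|D^jg|\le C_j$. Within distance $L-1$ of a pole, use the Poincaré ball.

At any other point $(\bar r,\bar v)$, first choose a chart for $v$. If $|\bar y|^2\le\eta/16$, use a graph chart of the sphere, on which $\psi=0$. Otherwise use $(\xi,\zeta)$ and a graph chart for $\omega$. In either chart, $\gamma_r$ is uniformly positive and bounded, with bounded derivatives. All derivatives of $b$ are also bounded, apart from those of its term containing $F$.

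Let $\beta'=b(r,\beta)$ with $\beta(\bar r)=\bar v$, on $|r-\bar r|\le c$. If this interval meets the support of $\chi'$, it lies below $r_2$. The $\xi$-component of $\beta$ is then constant, and so is $F$ along $\beta$. Since $|F|/f\le1$, all derivatives of $\beta$ are bounded in every case.

Put $\bar f=f(\bar r)$ and $\nu=\bar f\,(v-\beta(r))$. Then

$$g=\mathrm dr^2+(f/\bar f)^2\gamma_r(\mathrm d\nu-\tilde b\,\mathrm dr,\mathrm d\nu-\tilde b\,\mathrm dr),\qquad \tilde b=\int_0^1D_vb\big(r,\beta+\theta\nu/\bar f\big)\nu\,\mathrm d\theta .$$

When $\tilde b$ is differentiated, no $r$-derivative falls on $F$. Each occurrence of $D^jF$ carries a factor at most $C\bar f^{-\max(j,1)}$. As $|D^jF|\le C_jd^{5+9j}$ and $\bar f\ge d^{19}$, the field $\tilde b$ and all its derivatives are bounded. Thus $(r,\nu)$ is the required chart.

**Step 3: Curvature and injectivity radius.** The Christoffel map and each $\nabla^j\mathrm{Rm}$ are finite sums of compositions of $g^{-1}$, $g$ and derivatives of $g$. No traces occur, so their operator norms are bounded independently of $d$. The geodesic equation then bounds the second derivative of the exponential map near the origin. Hence $|D\exp-\mathrm{Id}|\le1/2$ on a ball of radius $c$, where $\exp$ is consequently a diffeomorphism onto its image. ∎

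### A.3. Random tables

The next fact is known (see Dodis et al., 2017). We include the standard repeated-game proof.

**Lemma A.2.** *For large $d$, some $G:\{\pm1\}^k\to\Gamma$ fools size $S=2^{k/4}$, even against circuits that query $G$.*

*Proof.* Take $G$ uniformly random, and fix a circuit with signed advantage $a(G)$. In one round, draw a seed $\sigma$ and give the circuit either $G(\sigma)$ or a uniform input, with equal probability. Given $G$, it guesses which with probability $(1+a(G))/2$.

Play $n_0=\lceil2^{k/2}\rceil$ independent rounds with the same $G$, revealing at most $S+1$ entries per round. Conditional on the past, the two cases can be coupled to agree unless $\sigma$ was already revealed or is queried on the uniform input. This has probability at most $\delta=n_0(S+1)2^{-k}$. Therefore $\mathbb E(1+a)^{n_0}\le(1+\delta)^{n_0}$.

Markov's inequality gives $\mathbb P(a>1/d)\le e^{-n_0/2d}$. A union bound over the $2^{O(S\log S)}$ circuits and their negations finishes the proof. ∎

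## Appendix B. Statements and Proofs

In B.1–B.3 the metric is (4). Put

$$t_1=\frac{10r_*}{\eta d},\qquad t_2=\frac{t_1}{\eta},\qquad z_\sigma=d^{-2}G(\sigma).$$

Both times are $O(\log d/d)$, and $|z_\sigma|\le2d^{5/2}$.

### B.1. The law of Brownian motion

**Proposition B.1.** *For $t\in[t_1,d]$, we have $\mathbb P(X_t\notin\mathcal P)\le d^{-6}$. For $t\in[t_2,d]$, the law of $X_t$ is within $1/d$ in total variation of the law of*

$$Y=(Q,\ z_\sigma+W),\qquad W=\sqrt\Sigma\,N .$$

*Here $Q=(r,\omega,\Xi)$ satisfies the constraints defining $\mathcal P$, and $2(1-\eta)t\le\Sigma\le2t$. The variables $\sigma$, $N$, $\omega$ and $(r,\Xi,\Sigma)$ are independent, with $\sigma$ and $\omega$ uniform and $N\sim\mathcal N(0,I_m)$.*

*Proof.* Let $\tau$ be the hitting time of radius $r_0$. Consider an auxiliary process that equals $X$ until $\tau$ and then follows (5) without spatial restriction, with its radial coefficients held constant outside $[2L,r_*+1]$. It can be coupled with $X$ until its first time outside $\mathcal U$ after $\tau$. We analyze this process on $[0,d]$.

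**Step 1: The radius.** For $r\le r_0$ we have $b=0$ and $|\partial_r\gamma_r|\le C/L$. The radial drift there is

$$(d-1)f'/f+\tfrac12\operatorname{tr}(\gamma_r^{-1}\partial_r\gamma_r)\ge d/2 .$$

By (7) and (8), $\mu\ge\eta d/5$ for $r\le r_*-1/4$, and $\mu\le-\eta d/5$ for $r\ge r_*+1/4$.

Let $\sqrt2B$ be the martingale part of the radius, and let $\Omega$ be the event

$$\sqrt2\,|B_t-B_{t'}|\le\tfrac14+\tfrac{\eta d}{10}(t-t')\qquad\text{for all }0\le t'\le t\le d.$$

It holds if $\sqrt2B$ oscillates by at most $1/10$ on each successive interval of length $1/(\eta d)$. Hence $\mathbb P(\Omega^c)\le e^{-cd}$. On $\Omega$, the drift bounds show that the radius reaches $r_*-1/4$ by time $t_1$ and then stays within $1/2$ of $r_*$. They also show that it never falls more than $1$ below its running maximum.

**Step 2: The seed.** At the hitting time of radius $L$, the direction $v$ is uniform. Except with probability $Cd^{-13/2}$, it satisfies $|y|^2\ge\eta/2$ and $\min_i|\xi_i|\ge3d^{-8}$.

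For $L-2\le r\le r_0$, each coordinate satisfies $|\nabla v_i|^2+|\Delta v_i|\le Cd/f^2\le Cd^{-37}$. Stop the process when it leaves this region or at time $d$. By Itô's formula, the mean squared displacement of $v$ is at most $Cd^{-35}$. Markov's inequality and Step 1 now give, except with probability $Cd^{-13/2}$,

$$|y_\tau|^2\ge\eta/3,\qquad\min_i|\xi_{\tau,i}|\ge2d^{-8}.\tag{9}$$

Put $\sigma=\operatorname{sign}\xi_\tau$, breaking ties by fair coins. Reflections of the coordinates $\xi_i$ are isometries of $\{r\le r_0\}$ fixing $x_0$. The later motion of $(r,\omega)$ does not involve $\xi$. Thus $\sigma$ is uniform and independent of $\tau$ and the paths of $(B,r,\omega)$.

**Step 3: Writing the output.** Condition on the history up to $\tau$ and on the paths of $(B,r,\omega)$, and work on $\Omega$. The integrals

$$M^\xi_t=\sqrt2\int_\tau^th_\xi^{-1}\mathrm dB^\xi,\qquad M^\zeta_t=\sqrt2\int_\tau^th_\zeta^{-1}\mathrm dB^\zeta$$

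are then independent Brownian motions with deterministic time changes.

Consider either one, and let $\rho=f/h$ for the corresponding profile. Fix an integer $j\le r_*+2$. Until the radius exceeds $j$, each coordinate has variance at most $Cd^{-37}\rho(j)^2$, by (7) and (8). The reflection principle bounds the norm on this time interval by $Cd^{-17}\rho(j)$, except with probability $e^{-cd}$. Take a union bound over $j$, and apply the result with $j$ the ceiling of the running maximum. This $j$ lies within $2$ of $r(t)$, so

$$|M_t|\le d^{-8}\rho(r(t))\qquad(\tau\le t\le d).\tag{10}$$

On the support of $\chi'$ we have $f/h_\xi=1$. Hence (9) and (10) imply that $F(\tilde\xi_t)=G(\sigma)$ whenever the radius lies in that support. By locality of stochastic integrals, on these events

$$\tilde\xi_t=\xi_\tau+M_t^\xi,\qquad\tilde\zeta_t=\zeta_\tau+\chi(r(t))G(\sigma)+M_t^\zeta.\tag{11}$$

Using $h_\xi,h_\zeta\le f$, and $h_\zeta=d^{-2}$ wherever $\chi>0$, we get $|(\xi_t,\zeta_t)|\le|(\xi_\tau,\zeta_\tau)|+3d^{-8}$. The process therefore stays in $\mathcal U$ and agrees with $X$ until time $d$. The total failure probability is at most $Cd^{-13/2}$.

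**Step 4: Forgetting the seed.** On $\Omega$, both profiles equal $d^{-2}$ from time $t_1$ on. For $t\ge t_1$, equation (11) reads

$$\Xi_t=d^{-2}\xi_\tau+d^{-2}M_t^\xi,\qquad Z_t=d^{-2}\zeta_\tau+z_\sigma+d^{-2}M_t^\zeta .$$

Under the conditioning of Step 3, the two noise terms are independent isotropic Gaussians. Their coordinate variances lie in $[2(t-t_1),2t]$ and depend only on the radial path. Gaussian tails give the first claim.

For $t\ge t_2$, these variances are at least $2(1-\eta)t\ge1/d$. Deleting the shift $d^{-2}(\xi_\tau,\zeta_\tau)$ then costs at most $d^{-3/2}$ in total variation. Let $\Sigma$ be the variance in the second block. Reset $(r,\Xi,\Sigma)$ to $(r_*,0,2t)$ if $\Omega$ fails or $|\Xi|>d^3$.

Finally, replace $\omega$ by an independent uniform direction. This does not increase the distance to the law of $X_t$, because rotations of $y$ are isometries fixing $x_0$. The stated independence follows from Step 2. ∎

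### B.2. The size of the score

**Proposition B.2.** *For $t\in[t_2,d]$, we have $I(t)\le(1+2\eta)\,d/2t$.*

*Proof.* Proposition A.1 gives $\operatorname{Ric}\ge-Cd$ and $\operatorname{diam}\le C\log d$. Taking $h=1/d$ in (3) yields $|s_t|^2\le Cd^2\log^2d$ for $t\ge t_1$.

By invariance under rotations of $y$, the score has no $\omega$-component. On $\mathcal P$, equations (6) and (7) therefore give

$$\operatorname{Ric}(s_t,s_t)=-(n-1)\frac{f''}f\,\big(\mathrm dr(s_t)\big)^2\ge0 .$$

The complement of $\mathcal P$ has probability at most $d^{-6}$. On $[t_1,d]$, inequality (1) thus becomes

$$I'\le-\frac2dI^2+Cd^{-3}\log^2d\le-\frac2d\Big(I^2-\frac1d\Big).$$

Applying (2) to $J=I-d^{-1/2}$ gives $I(t)\le d/(2(t-t_1))+d^{-1/2}$. The claim follows from $t_1\le\eta t$ and $t\le d$. ∎

### B.3. Reduction to pseudorandomness

**Proposition B.3.** *There is an absolute constant $A_0$ with the following property. If $G$ fools size $(Sd)^{A_0}$, then for $t\in[t_2,d]$ every field of size at most $S$ satisfies*

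$$\mathcal E_t(\hat s)^{1/2}\ge\sqrt{1-17\eta}-\sqrt{13\eta}.$$

*The same holds when all circuits may query $G$.*

*Proof.* Put $R^2=2td$, so that $\mathcal E_t(\hat s)=R^{-2}\,\mathbb E|2t\hat s-2ts_t|^2$. Total variation does not control scores directly, so we pass through a bounded vector field.

**Step 1: A field that recovers the noise.** Let $\kappa=\eta^2/2t$ and

$$\Psi(Z)=-\frac1\kappa\log\sum_{\sigma'}e^{-\kappa|Z-z_{\sigma'}|^2/2}.$$

Write $\langle\cdot\rangle$ for the average over $z=z_{\sigma'}$ with weights proportional to these summands. The weights have entropy at most $k$, and $k/\kappa\le\eta^2R^2$. Hence

$$\langle|Z-z|^2\rangle\le2\Psi+2\eta^2R^2,\qquad\nabla\Psi=Z-\langle z\rangle,\qquad\Delta\Psi=m-\kappa\langle|z-\langle z\rangle|^2\rangle.\tag{12}$$

Let $\vartheta=\Theta(2-2\Psi/R^2)$. Define $V=\vartheta\nabla\Psi$ on $\mathcal P$, and $V=0$ elsewhere. On its support, $\langle|Z-z|^2\rangle\le3R^2$. Therefore

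$$|V|\le2R,\qquad\operatorname{div}_ZV\ge\vartheta\,(m-3\eta^2d)-12\quad\text{on }\mathcal P.\tag{13}$$

The support lies within $2R$ of the points $z_{\sigma'}$, so it stays away from $|Z|=d^3$.

By Gaussian concentration and a union bound, the following hold except with probability $e^{-cd}+2^{k+1}e^{-2k}$:

$$(1-4\eta)R^2\le|W|^2\le R^2,\qquad|W\cdot(z_\sigma-z_{\sigma'})|\le2\eta^2R\,|z_\sigma-z_{\sigma'}|\quad\text{for all }\sigma'.\tag{14}$$

On this event, $\Psi(Y)\le|W|^2/2$, so $\vartheta(Y)=1$. With $e=z_\sigma-z$, equations (12) and (14) give

$$\langle|e|^2\rangle\le2\eta^2R^2+4\eta^2R\,\langle|e|^2\rangle^{1/2}.$$

It follows that

$$|V(Y)-W|=|\langle e\rangle|\le2\eta R.\tag{15}$$

**Step 2: This field approximates the score.** Proposition B.1 and (13)–(15) imply

$$\mathbb E\operatorname{div}_ZV(X_t)\ge(1-3\eta)d,\qquad\mathbb E|V(X_t)|^2\le(1+5\eta)R^2.$$

Integration by parts in $Z$, using the product structure (6), gives $\mathbb E\,g(s_t,V)=-\mathbb E\operatorname{div}_ZV$. Together with Proposition B.2, this yields

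$$\mathbb E|2ts_t+V|^2\le\big[(1+2\eta)-2(1-3\eta)+(1+5\eta)\big]R^2=13\eta R^2.\tag{16}$$

**Step 3: Small circuits are uncorrelated with the noise.** On $\mathcal P$, let $\hat V$ be the $Z$-component of $-2t\hat s$, projected onto the ball of radius $2R$. Set $\hat V=0$ elsewhere. Let $\bar W$ be the projection of $W$ onto the ball of radius $R$. We claim that

$$\mathbb E\big[\hat V(Y)\cdot\bar W\big]=o(R^2).\tag{17}$$

Fix $(Q,W)$ with $|W|\le R$. The other values contribute $o(R^2)$. Consider the function

$$w\in\Gamma\ \longmapsto\ \hat V(Q,d^{-2}w+W)\cdot\bar W/(2R^2)\in[-1,1].$$

We evaluate it by a circuit with the required constants hardwired. The ambient coordinates corresponding to $r$ and $\xi$ are fixed. Each coordinate corresponding to $\zeta$ takes at most $2d^4$ values, so its rounding can be tabulated.

Compute the coordinates corresponding to $y$ to accuracy $2^{-j-d}$, where $j$ is the input precision of $\hat s$. For each $w$, these coordinates have densities at most $C\sqrt d$ over the uniform choice of $\omega$. Their roundings are therefore correct except with probability $o(1)$, under either input distribution.

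Now run the circuit for $\hat s$, apply $-2t\,\mathrm dZ$, project, and take the inner product. On $\mathcal P$, the map $\mathrm dZ$ has polynomially bounded ambient norm. This computes the function to accuracy $1/d$ with $\operatorname{poly}(S,d)$ wires.

Every threshold of the computed value is a test that $G$ fools. Integrate over the threshold and then over $(Q,W)$, which is independent of $\sigma$. This shows that replacing $G(\sigma)$ in (17) by a uniform $w\in\Gamma$ costs $o(R^2)$.

It remains to treat uniform $w$. Condition on $(Q,\Sigma)$, and let $\delta$ be independent and uniform on $[0,d^{-2})^m$. Then $U=d^{-2}w+\delta$ is uniform on a cube of side at least $d^2$. Make three replacements.

- Replace $W$ by $W+\delta$ in both factors. This costs at most $d^{-3/2}/\sqrt\Sigma\le1/d$ in total variation.
- Replace the projection of $W+\delta$ by $\bar W$. This changes it by at most $d^{-3/2}=o(R)$.
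- Replace the argument $U+W$ by $U$. Given $W$, this costs at most $\|W\|_1/d^2$ in total variation, which has mean $O(d^{-1/2})$.

What remains is $\mathbb E[\hat V(Q,U)\cdot\bar W]$, which vanishes by independence and symmetry. This proves (17).

**Step 4: Conclusion.** On the event (14), inequality (15) gives

$$|\hat V(Y)-V(Y)|^2\ge|V(Y)|^2-2\hat V(Y)\cdot V(Y)\ge(1-16\eta)R^2-2\hat V(Y)\cdot\bar W.$$

Both fields are bounded by $2R$. By (17) and Proposition B.1,

$$\mathbb E|\hat V(X_t)-V(X_t)|^2\ge(1-17\eta)R^2.$$

Projection is a contraction, so $|2t\hat s+V|\ge|\hat V-V|$ pointwise. The triangle inequality in $L^2(p_t)$ and (16) finish the proof. ∎

### B.4. Proof of Theorem 4.2

Choose $\eta$ so small that $2\eta\le\varepsilon$ and $\sqrt{1-17\eta}-\sqrt{13\eta}\ge\sqrt{1-\varepsilon}$.

In setting (a), let $G$ consist of the first $qm\le k^2$ bits of the generator from Section 3. Since $k$ is proportional to $d$, it fools every fixed polynomial size for large $d$. In setting (b), take $G$ from Lemma A.2 and $S=2^{k/(8A_0)}$.

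Propositions B.2 and B.3 give both inequalities in (iii) on $[t_2,d]$. By Proposition A.1, there is an integer $\lambda\ge1$, depending only on $\eta$, such that $g_d=\lambda^2g$ satisfies (i) and (ii). The constant rescaling of vector fields does not affect the reduction in B.3. The time interval becomes $[\lambda^2t_2,\lambda^2d]$, which contains $[C\log d/d,d]$ for a suitable $C$. ∎

### B.5. Proof of Theorem 4.1

Here all constants are absolute, and $r=\operatorname{dist}(x_0,\cdot)$.

**Step 1: Fisher information and moments.** Since $\operatorname{Ric}\ge-d$, applying (1) and (2) to $J=I-d^2$ gives $I(t)\le d/2t+d^2$. Laplacian comparison gives, in the sense of distributions,

$$\Delta r^2\le2d(1+r^2),\qquad\Delta r^4\le12d\,r^2+4d\,r^4.$$

By Grönwall's inequality, for $t\le1/d$,

$$\mathbb Er^2\le2td\,(1+Ctd),\qquad\mathbb Er^4\le C(td)^2.$$

**Step 2: A truncated Varadhan field.** Choose a smooth $\rho$ with $0\le\rho'\le1$ that is the identity on $[0,1/4]$ and constant on $[1/2,\infty)$. Then $u=\rho(r^2)$ is smooth. For $r<1$, Hessian comparison gives

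$$\Delta r^2\ge2+2(d-1)r\cot r\ge2d(1-r^2).$$

Hence $\Delta u\ge2d-Cd\,r^2$ everywhere. For $V=-\nabla u/4t$, integration by parts gives

$$\mathbb E|s_t-V|^2\le I-\frac{\mathbb E\Delta u}{2t}+\frac{\mathbb Er^2}{4t^2}\le Cd^2 .$$

**Step 3: Removing the truncation.** Almost everywhere,

$$\Big|V-\frac{\log_x(x_0)}{2t}\Big|\le\frac r{2t}\mathbf 1_{\{r\ge1/2\}}\le\frac{r^2}t.$$

The mean square of the right side is at most $Cd^2$. Combining this with Step 2 and multiplying by $2t/d$ proves the theorem. ∎

### B.6. Proof of Corollary 4.3

We use a standard relative-entropy computation. A related bound by a PINN loss appears in Albergo and Vanden-Eijnden (2024). Integration by parts gives

$$\partial_t\!\int p_t\log p_t=-I,\qquad\partial_t\log\!\int e^{\hat\phi_t}=\mathbb E_{\hat p_t}\mathcal R,$$

$$\partial_t\!\int p_t\hat\phi_t=\mathbb E_{p_t}\mathcal R+\mathbb E_{p_t}|\nabla\hat\phi_t-s_t|^2-I.$$

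Therefore

$$\partial_t\,\mathrm{KL}(p_t\|\hat p_t)=-\frac d{2t}\,\mathcal E_t(\nabla\hat\phi_t)+\mathbb E_{\hat p_t}\mathcal R-\mathbb E_{p_t}\mathcal R .$$

Integrate over $[t_0,T]$, use nonnegativity of the final divergence, and apply Theorem 4.2 on $[t_*,T]$. This gives the first inequality. The second follows because $\mathrm{KL}(p_{t_0}\|\hat p_{t_0})\le2\varepsilon_B$. ∎
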